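\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large Global null controllability for stochastic Cahn-Hilliard type
equations with polynomial nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stochastic Cahn-Hilliard type equation with clamped boundary
conditions on a smooth bounded domain of any dimension. Its nonlinearity is
$\Delta P_2(y)+\dv P_1(y)+P_0(y)+f$. The $P_k$ are polynomials of maximal degree
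$p\ge2$, the term $f$ is globally Lipschitz in $(y,\nabla y,\nabla^2y)$, and all
of them vanish at zero. For odd $p$, we steer every bounded initial state to
zero, in any positive time, by a single square integrable control which acts on
the diffusion term in the whole domain. No sign condition is imposed. For even
$p$ and $f$ independent of the derivatives of $y$, we characterize null
controllability by this control, with or without a drift control on a smooth
interior region. The criterion involves only the leading coefficients and the
first Dirichlet eigenvalue of the part of the domain without drift control.
\end{abstract}

\noindent{\it Key Words: null controllability, stochastic Cahn-Hilliard equation,
superlinear drift, diffusion control}

\section{Introduction and Main Results}
\subsection{Motivation}

The Cahn-Hilliard equation $y_t+\Delta^2y=\Delta(y^3-y)$ models the separation of
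a binary mixture into two phases \cite{CH}. Cook \cite{Cook} added a noise to
account for thermal fluctuations. The Kuramoto-Sivashinsky, convective
Cahn-Hilliard and Swift-Hohenberg equations have the same principal part, and
their nonlinearities are also polynomial.

Zhang, Gao and Yuan \cite{ZGY} proved global null controllability for a stochastic
equation of this type in one dimension, with two controls and a globally Lipschitz
nonlinearity. The Lipschitz condition excludes each of the models just named. They
also left open the case of higher dimensions and the use of only one control. Here
we treat polynomial nonlinearities in every dimension, and we show that the
superlinear term can replace one of the two controls.

\subsection{Statement of main results}

Let $T>0$, let $G\subset\RR^d$ be a bounded domain with $C^\infty$ boundary, and
put $Q=(0,T)\times G$. Let $G_0$ be either empty or an open set with $C^\infty$
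boundary and $\overline{G_0}\subset G$. Put $D=G\setminus\overline{G_0}$, and let
$\lambda_1(D)$ be the lowest Dirichlet eigenvalue of $-\Delta$ on $D$. We write
$\|\cdot\|_q$ and $\|\cdot\|_{C^k}$ for the norms of $L^q(G)$ and
$C^k(\overline G)$.

Let $B$ be a real Brownian motion on $(\Omega,\mathcal F,\PP)$ and let
$\mathbb F=\{\mathcal F_t\}$ be its augmented natural filtration. Since
$\mathcal F_0$ is trivial, initial states are deterministic. A subscript
$\mathbb F$ indicates progressively measurable processes, and
\[
\mathcal H_T=L^2_{\mathbb F}(\Omega;C([0,T];L^2(G)))\cap
L^2_{\mathbb F}(0,T;H^2_0(G)).
\]
We study the system
\begin{equation}\label{eq}
\left\{\begin{aligned}
&\dd y+\Delta^2y\,\dd t=[P(y)+f(y)+\chi_{G_0}u]\dd t+[g(y)+U]\dd B(t)
 &&\text{in }Q,\\
&y=\partial_{\mathbf n}y=0&&\text{on }(0,T)\times\partial G,\\
&y(0)=y_0&&\text{in }G,
\end{aligned}\right.
\end{equation}
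with controls $u,U\in L^2_{\mathbb F}(0,T;L^2(G))$. Here $f(y)$ stands for
$f(\omega,t,x,y,\nabla y,\nabla^2y)$, and similarly for $g$. The superlinear part
is
\[
P(y)=\Delta P_2(y)+\dv P_1(y)+P_0(y),
\]
where $P_0,P_2:\RR\to\RR$ and $P_1:\RR\to\RR^d$ are polynomials vanishing at $0$.
Let $p\ge2$ be the largest of their degrees and $c_k$ the coefficient of $y^p$ in
$P_k$. Set
\[
L=c_2\Delta+c_1\cdot\nabla+c_0\ne0 .
\]
The following assumptions are in force throughout.
\begin{itemize}
\item[$(A_1)$] $f$ and $g$ are jointly measurable, with the progressive
$\sigma$-field in $(\omega,t)$.
\item[$(A_2)$] $f(\omega,t,x,0,0,0)=0$, and $f$ is Lipschitz in its last three
arguments with a constant $\kappa$ independent of $(\omega,t,x)$.
\item[$(A_3)$] $|g(y)|\le g_0+\kappa_1(|y|+|\nabla y|+|\nabla^2y|)$ for some
$g_0\in L^2_{\mathbb F}(0,T;L^2(G))$ and $\kappa_1>0$.
\end{itemize}
A {\it solution} is a process $y\in\mathcal H_T\cap L^{2p}(\Omega\times Q)$ which
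satisfies \eqref{eq} in $H^{-2}(G)$. We say that $y_0$ {\it can be steered to zero
at time $T$} if there are controls and a solution with $y(T)=0$, $\PP$-a.s.
Existence on all of $[0,T]$ is part of this requirement, since we make no
assumption that prevents blow-up.

Null controllability with a local drift control and a global diffusion control was
proved for linear stochastic parabolic equations in \cite{TZ}, and for linear
fourth order equations in \cite{GCL,LW1}. A recent approach to linear systems
through conditional expectations is given in \cite{LW3}. Globally Lipschitz
nonlinearities were treated in \cite{HLP2,ZXL} for second order equations, and in
\cite{ZGY}, which is the work closest to ours. For superlinear second order
equations, \cite{HLP1} steers small data to zero with high probability. For the
stochastic heat equation, a local drift control alone suffices for certain classes
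of noise coefficients \cite{LW2,HP}, but not for all smooth ones \cite{HL}.
Prevention of blow-up by noise, without a terminal constraint, is studied for
instance in \cite{CZ}. We know of no published global null controllability result
for \eqref{eq} with $p\ge2$.

Our main results are the following.

\begin{theorem}\label{odd}
Let $p\ge3$ be odd. Then every $y_0\in L^\infty(G)$ can be steered to zero at every
time $T>0$, with $u=0$. If $p<1+4/d$, the same holds for every $y_0\in L^2(G)$.
\end{theorem}

For even $p$ the answer depends on the condition
\begin{equation}\label{S}
\big(c_2=0\text{ and }c_1\neq0\big)\quad\text{or}\quad
\Big(c_2\ne0\text{ and }\nu:=\frac{c_0}{c_2}-\frac{|c_1|^2}{4c_2^2}
\le\lambda_1(D)\Big).
\end{equation}

\begin{theorem}\label{even}
Let $p\ge2$ be even.
\begin{itemize}
\item[\rm(i)] Suppose that \eqref{S} holds and that $f$ does not depend on
$\nabla^2y$. Then every $y_0\in L^\infty(G)$ can be steered to zero at every time
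$T>0$. If $p<1+4/d$, the same holds for every $y_0\in L^2(G)$.
\item[\rm(ii)] Suppose that \eqref{S} fails and that $f$ depends on neither
$\nabla y$ nor $\nabla^2y$. Then some $y_0\in C_c^\infty(G)$ cannot be steered to
zero at any time $T>0$.
\end{itemize}
\end{theorem}

The choice $G_0=\emptyset$ in Theorem \ref{even} gives the criterion for the
control $U$ alone.

\begin{remark}
Theorem 1.1 of \cite{ZGY} is the case $d=1$, $P=0$, with both controls. We do not
reprove it. There $u$ cannot be dropped in general, because $P=f=u=0$ gives
$\EE y(T)=e^{-T\Delta^2}y_0$. Theorem \ref{odd} allows every $f$ of \cite{ZGY},
adds any $P$ of odd degree $p\ge3$, removes $u$, and holds in any dimension. It
covers the Cahn-Hilliard term $\Delta(y^3-y)$ as well as the unstable term
$-\Delta(y^3)$. In the setting $d=1$ of \cite{ZGY}, both are covered for all
$y_0\in L^2(G)$.
\end{remark}

\begin{remark}
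By Theorem \ref{even}, $U$ alone controls the Kuramoto-Sivashinsky equation,
$P(y)=-y_{xx}-yy_x$, from all $L^2$ data. For an example with a threshold, take
$G=(0,1)$, $f=0$ and $P(y)=(y^2)_{xx}+\nu y^2$. Then $U$ alone suffices if and only
if $\nu\le\pi^2$. With $G_0=(x_1,x_2)\Subset G$, the two controls suffice if and
only if $\nu\le\pi^2/\max\{x_1,1-x_2\}^2$.
\end{remark}

\begin{remark}\label{red}
As in \cite{ZGY}, it is enough for the positive results to control
\begin{equation}\label{eqV}
\dd y+\Delta^2y\,\dd t=[P(y)+f(y)+\chi_{G_0}u]\dd t+V\dd B(t)
\end{equation}
with the same boundary conditions. Indeed, $U=V-g(y)$ is then square integrable by
$(A_3)$.

The solutions that we construct satisfy $\int_0^T\|y\|_\infty^{2(p-1)}\dd t<\infty$
a.s. In this class \eqref{eqV} has at most one solution for given controls. This
follows from the energy estimate for a difference, Gronwall's lemma and
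\[
\|P(y)-P(y')\|_{H^{-2}}\le C(1+\|y\|_\infty+\|y'\|_\infty)^{p-1}\|y-y'\|_2 .
\]
After stopping, the same argument applies to \eqref{eq} when $g$ is Lipschitz and
independent of $\nabla^2y$.
\end{remark}

\begin{remark}
As in \cite{ZGY}, $U$ acts on all of $G$. We do not treat a localized $U$, Neumann
boundary conditions, or logarithmic potentials.
\end{remark}

The positive results rest on the next theorem. For a solution of \eqref{eqV} on an
interval $[t_0,t_0']$, define its {\it cost} as
\[
\EE\Big[\sup_{[t_0,t_0']}\big(\|y\|_\infty^2+\|y\|_\infty^{2p}\big)
+\int_{t_0}^{t_0'}\big(\|y\|_{H^2}^2+\|u\|_2^2+\|V\|_2^2\big)\dd t\ \Big|\
\mathcal F_{t_0}\Big].
\]

\begin{theorem}\label{key}
Assume the hypotheses of Theorem \ref{odd} or of Theorem \ref{even}{\rm(i)}. For
each $R\ge1$ there are $\tau_0,\ell>0$ with the following property. Let
$0<\tau\le\tau_0$ and $[t_0,t_0+\tau]\subset[0,T]$. Let $m$ be an
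$\mathcal F_{t_0}$-measurable $L^2(G)$-valued variable with $\|m\|_\infty\le R$ a.s.
Then there are controls $(u,V)$, with $u=0$ if $p$ is odd, and a solution of
\eqref{eqV} on $[t_0,t_0+\tau]$ of cost at most $\tau^{-\ell}$, such that
\[
y(t_0)=m,\qquad \|y(t_0+\tau)\|_\infty\le1\quad\PP\text{-a.s.}
\]
\end{theorem}

To prove it, we use $V$ to inject a sequence of large, rapidly oscillating waves.
Each wave has a random phase and hence zero expectation, so a martingale can
produce it. The operator $\Delta^2$ quickly removes the wave. Meanwhile its $p$-th
power exerts a force which, to leading order, does not depend on the phase. These
forces add up to a drift $Lw$, where $w$ is arbitrary for odd $p$ and nonnegative
for even $p$. To reach zero exactly, we alternate Theorem \ref{key} with a fair bet
that either doubles the state or annihilates it.

Several ingredients are borrowed. Agrachev and Sarychev \cite{AS} produced new
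forces through the nonlinearity from large oscillating controls; see \cite{HMT} for
this method in the deterministic Cahn-Hilliard equation. Mean stresses generated by
spatial oscillations are familiar from convex integration \cite{DS}, and our waves
come from a two-scale expansion as in nonlinear geometric optics. The doubling
strategy is classical. Dudley's theorem \cite{Du} shows how much stochastic
integrals can reach if no moment bound is required, so finite cost is the essential
point. The right inverse of $L$ comes from the duality method of \cite{Ho}.
Theorem \ref{even}(ii) uses Kaplan's method \cite{Ka} with a test function that
vanishes on the control region, as in \cite{FZ}.

Section 2 contains the proof of Theorem \ref{key}, and Section 3 the proofs of
Theorems \ref{odd} and \ref{even}. Two local existence lemmas are proved in
Appendix A.

\section{The proof of Theorem \ref{key}}

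Let $S(t)$ be the contraction semigroup on $L^2(G)$ generated by $-\Delta^2$ with
domain $H^4\cap H^2_0$. For $0<t\le1$ and $|\alpha|,|\alpha'|\le4$, its kernel
satisfies
\begin{equation}\label{ker}
|\partial_x^\alpha\partial_{x'}^{\alpha'}\mathcal G(t,x,x')|\le
Ct^{-(d+|\alpha|+|\alpha'|)/4}\exp\big(-c|x-x'|^{4/3}t^{-1/3}\big).
\end{equation}
For $\alpha'=0$ this is the Green function estimate of \cite{EI}. The general case
follows from symmetry and $S(t)=S(t/2)^2$. Since $\mathcal G(t,x,\cdot)\in H^2_0$,
we may integrate by parts twice without boundary terms. Thus, for $|\alpha|\le4$,
$|\alpha'|\le2$ and $2\le q\le q'\le\infty$,
\begin{equation}\label{sg}
\|\partial^\alpha S(t)\partial^{\alpha'}\phi\|_{q'}\le
Ct^{-\frac{|\alpha|+|\alpha'|}4-\frac d4(\frac1q-\frac1{q'})}\|\phi\|_q .
\end{equation}
Fix $r=2d$ and write $(S*F)(t)=\int_0^tS(t-t')F(t')\dd t'$. On an interval
$[0,t_*]$ with $t_*\le1$, \eqref{sg} gives
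\begin{equation}\label{duh}
\begin{gathered}
\|S*F\|_{L^\infty L^\infty}+t_*^{-1/2}\|S*F\|_{L^1C^2}\le C\|F\|_{L^1L^\infty},\\
\|S*F\|_{L^\infty C^2}\le C\|F\|_{L^\infty L^r}.
\end{gathered}
\end{equation}
In these mixed norms the time variable comes first.

Our waves have frequency $N$ and amplitude $a=N^\gamma$. We distinguish three
cases:
\begin{itemize}
\item[(a)] $p$ is odd and $c_2\ne0$; we take $\gamma=2/(p-1)$;
\item[(b)] $p$ is odd and $c_2=0$; we take $\gamma=8/(4p-5)$;
\item[(c)] $p$ is even; we take $\gamma=3/(2p-2)$.
\end{itemize}
In every case
\begin{equation}\label{gam}
\gamma p<4,\qquad\gamma(\deg P_k-1)\le4-k\quad(k=0,1,2),
\end{equation}
and equality occurs only for $k=2$ in case (a). Also $\gamma(p-1)>2$ in case (b),
and $\gamma(p-1)>1$ in case (c). Put $h=a^pN^{-4}$. Fix $\mu=\mu(p)>0$ so small
that $N^{-1}$, $a^{-1}$, $h$ and the other negative powers of $N$ of the form
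$a^iN^j$ met below are at most $N^{-\mu}$.

We use the following conventions. The bound $R$ is fixed and $\tau$ is small. All
constants are deterministic and independent of $\tau$, $N$, $t_0$ and $m$. We write
\[
X\lesssim Y\quad\text{if}\quad X\le C\tau^{-C}Y\text{ for such a constant }C .
\]
The proof uses only finitely many of these inequalities. We take $N=\tau^{-n_*}$,
with a fixed $n_*$ so large that every quantity shown to be $\lesssim N^{-\mu/2}$
is $o(1)$. Here $o(1)$ denotes a quantity with a deterministic bound that tends to
$0$ with $\tau$.

We begin with the shape of a single wave. Let $\mathcal X$ be the Banach algebra of
real functions $Z(s,\theta)=\sum_{k\in\mathbb Z}Z_k(s)e^{ik\theta}$, with $Z_k$
continuous on $[0,\infty)$, such that
\[
\|Z\|_{\mathcal X}=\sum_k(1+|k|)^4\sup_{s\ge0}e^{s/2}|Z_k(s)|<\infty .
\]
A bar denotes the mean in $\theta$. Define $\Gamma$ by $(\Gamma Z)_0=0$ and
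$(\Gamma Z)_k(s)=\int_0^se^{-k^4(s-s')}Z_k(s')\dd s'$ for $k\ne0$. Since
$|k|^j/(k^4-\frac12)\le2$, the operators $\Gamma\partial_\theta^j$, $0\le j\le4$,
are bounded on $\mathcal X$.

Let $\hat c=c_2$ in case (a), and $\hat c=0$ otherwise. The map
$Z\mapsto Z-\hat c\,\Gamma\partial_\theta^2(Z^p)$ has a smooth inverse $\Phi$ near
$0$, with $\Phi(0)=0$ and $\Phi'(0)=\mathrm{Id}$. Each derivative of $\Phi$ is
bounded on a fixed small ball, and $\Phi$ is odd. For small real $\varrho$, set
\[
\begin{gathered}
Z_*=e^{-s}\cos\theta+e^{-16s}\cos2\theta,\\
\mathcal W(\varrho,s)=\overline{\Phi(\varrho Z_*)^p}(s),\qquad
W(\varrho)=\int_0^\infty\mathcal W(\varrho,s)\dd s .
\end{gathered}
\]
Then $|\partial_\varrho^k\mathcal W|\le C_ke^{-s/2}$ and
$W(-\varrho)=(-1)^pW(\varrho)$. As $\varrho\to0$, we have
$\varrho^{-p}W(\varrho)\to\int_0^\infty\overline{Z_*^p}\,\dd s$. This limit is
positive. Indeed, the Fourier coefficients of $Z_*$ at $\pm1,\pm2$ are positive,
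the others vanish, and for every $p\ge2$ zero is a sum of $p$ numbers from
$\{\pm1,\pm2\}$. Fix a small $\epsilon>0$ with $W(\epsilon)>0$. One further
smallness condition on $\epsilon$, depending only on $G$ and $P$, appears after
\eqref{I1}.

\begin{lemma}\label{wave}
Let $\theta_0\in\RR$ and $\rho\in C_c^\infty(G)$, with $|\rho|\le\epsilon$ and
$\|\rho\|_{C^k}\lesssim1$ for each $k$. There is a function
$\eta=\eta_{\rho,\theta_0}(t,x)$, of class $C^1$ in $t\ge0$ and $C^4$ in $x$, which
depends continuously on $\rho\in C^\infty(\overline G)$ and has the following
properties. It is supported in $[0,2aN^{-4}]\times\supp\rho$, and
$\eta(0,x)=a\rho(x)Z_*(0,Nx_1+\theta_0)$. With $s=N^4t$,
\begin{gather}
\|\eta(t)\|_{C^i}\le C_*\epsilon aN^ie^{-s/2}\qquad(0\le i\le4),\label{w1}\\
\big\|P(\eta)-\eta_t-\Delta^2\eta-a^pL[\mathcal W(\rho,s)]\big\|_\infty
\lesssim a^pN^{-\mu}e^{-s/4},\label{w2}
\end{gather}
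where $C_*$ depends only on $d$ and $P$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{wave}:]
Let $\Delta_N$ and $P_N$ be obtained from $\Delta$ and $P$ by replacing
$\partial_{x_1}$ with $\partial_{x_1}+N\partial_\theta$. For
$\eta=aZ(x;N^4t,Nx_1+\theta_0)$, the chain rule gives
\begin{equation}\label{res}
P(\eta)-\eta_t-\Delta^2\eta=aN^4\big[-Z_s-\partial_\theta^4Z
+\hat c\,\partial_\theta^2(Z^p)+\mathcal R(Z)\big],
\end{equation}
where
\[
\mathcal R(Z)=(\partial_\theta^4-N^{-4}\Delta_N^2)Z+a^{-1}N^{-4}P_N(aZ)
-\hat c\,\partial_\theta^2(Z^p).
\]
By \eqref{gam}, $\mathcal R(Z)$ is a finite linear combination of terms
$\partial_x^\alpha\partial_\theta^j(Z^i)$, with $|\alpha|+j\le4$, $1\le i\le p$, and
coefficients $O(N^{-\mu})$.

Fix an integer $l_0\ge4/\mu$, and define
\[
Z^{(-1)}=0,\qquad Z^{(l)}=\Phi\big(\rho Z_*+\Gamma\mathcal R(Z^{(l-1)})\big)
\quad(0\le l\le l_0+1).
\]
Write $[\,\cdot\,]_k$ for the norm of $C^k(\overline G;\mathcal X)$. If
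$[Z]_{k+4}+[Z']_{k+4}\lesssim1$, then
\[
[\Gamma\mathcal R(Z)-\Gamma\mathcal R(Z')]_k
+\sup e^{s/2}|\mathcal R(Z)-\mathcal R(Z')|\lesssim N^{-\mu}[Z-Z']_{k+4}.
\]
By induction, the iterates are well defined and
$[Z^{(l)}-Z^{(l-1)}]_k\lesssim N^{-l\mu}$ for each $k$. They vanish for
$x\notin\supp\rho$. They also satisfy
\[
Z^{(l)}=\rho Z_*+\Gamma\big[\hat c\,\partial_\theta^2\big((Z^{(l)})^p\big)
+\mathcal R(Z^{(l-1)})\big],
\]
so they have zero mean and equal $\rho Z_*$ at $s=0$.

Take $Z=Z^{(l_0+1)}$. Then $[Z]_0\le C\epsilon+o(1)$ and $[Z]_4\lesssim1$, which
gives \eqref{w1}. The bracket in \eqref{res} equals
\[
\mathcal R(Z)-\mathcal R(Z^{(l_0)})+\overline{\mathcal R(Z^{(l_0)})}.
\]
The difference of the first two terms is $\lesssim N^{-4-\mu}e^{-s/2}$. Since
$Z^{(l_0)}$ has zero mean,
\[
aN^4\,\overline{\mathcal R(Z^{(l_0)})}
=\Delta\overline{P_2(aZ^{(l_0)})}+\dv\overline{P_1(aZ^{(l_0)})}
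+\overline{P_0(aZ^{(l_0)})}.
\]
As $Z^{(0)}=\Phi(\rho Z_*)$, this differs from $a^pL[\mathcal W(\rho,s)]$ by an
error $\lesssim(a^{p-1}+a^pN^{-\mu})e^{-s/2}$. This proves \eqref{w2}.

Finally, multiply $\eta$ by $\vartheta(s/a)$, where $\vartheta$ is a smooth cut-off
equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $s\ge a$, each term on the
left of \eqref{w2} is $\lesssim N^6e^{-s/2}\le N^6e^{-a/4}e^{-s/4}$. Hence
\eqref{w2} remains true.
\end{proof}

Next we combine many waves. We measure time from $t_0$, so that in the rest of this
section $\mathcal F_0$ stands for $\mathcal F_{t_0}$. Put
\[
\tau_1=\tau+\tau^2,\qquad\varpi(t)=\tau^{-2}\chi_{(\tau,\tau_1)}(t).
\]
Fix an open ball $\mathcal O\supset\overline G$. Given $m$ with
$\|m\|_\infty\le R$, extend $m_1=S(\tau)m$ by zero. Let $\tilde m$ be the
convolution of $m_1$ with a nonnegative mollifier of radius $\tau$. By \eqref{sg},
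$m_1$ is Lipschitz on $\RR^d$ with constant $C\tau^{-1/4}$. Thus
$\tilde m\in C_c^\infty(\mathcal O)$ and
\begin{equation}\label{mt}
\sup|\tilde m|\le C_G\|m\|_\infty,\qquad\sup|\tilde m-m_1|\le C\tau^{3/4},\qquad
\|\tilde m\|_{C^k(\overline{\mathcal O})}\lesssim1,
\end{equation}
where $C_G$ depends only on $G$.

\begin{lemma}\label{avg}
There is a constant $K\ge1$, depending only on $G$, $P$ and $\kappa$, with the
following property. Let $w,u_0\in C^\infty(\overline G)$ be
$\mathcal F_0$-measurable, with
\begin{equation}\label{hyp}
Lw+u_0=-\tilde m\text{ in }G,\qquad u_0=0\text{ in }D,\qquad
\|w\|_{C^k}\lesssim1\text{ for each }k.
\end{equation}
In case {\rm(a)}, assume also $\|w\|_{C^1}\le C$. In case {\rm(c)}, assume that the
negative part of $w$ satisfies $\|w^-\|_r\le C\tau^3$. Then there is a control $V$
such that \eqref{eqV}, with $u=\varpi u_0$ and $y(0)=m$, has a solution on
$[0,\tau_1]$ whose cost is bounded by a fixed power of $1/\tau$. Moreover,
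$\PP$-a.s.\ and for all $x\in G$,
\[
|y(\tau_1,x)|\le\begin{cases}K|w(x)|+o(1)&\text{in case {\rm(a)}},\\
o(1)&\text{in cases {\rm(b)} and {\rm(c)}}.\end{cases}
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{avg}:]
The proof has five steps.

{\it Step 1. The envelopes of the waves.}
Choose a constant $k_0>0$ with $\|w\|_\infty\le\tau^{-k_0}$. Put
$\delta=\tau^{r(k_0+3)}$ and $J=\lceil\tau^{-k_0}/\delta\rceil$. Let
$\chi_1\in C_c^\infty(G;[0,1])$ equal $1$ where $\dist(x,\partial G)\ge\delta$, with
$\|\chi_1\|_{C^k}\lesssim1$. Let $\beta\in C^\infty(\RR;[0,1])$ equal $0$ on
$(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
\rho_j=\epsilon\chi_1\sgn(w)\,\beta(|w|/\delta-j)\quad(1\le j\le J),\qquad
\hat w=\frac{\delta}{W(\epsilon)}\sum_{j=1}^JW(\rho_j).
\]
The $\rho_j$ satisfy the hypotheses of Lemma \ref{wave} uniformly in $j$, and
\begin{equation}\label{lev}
|w|\ge j\delta\quad\text{on }\supp\rho_j .
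\end{equation}
In particular $|\hat w|\le C|w|$. Where $\chi_1=1$, we have $\rho_j=\epsilon\sgn w$
for $j\le|w|/\delta-1$, and $\rho_j=0$ for $j\ge|w|/\delta$. At such points
$\hat w=w+O(\delta)$ for odd $p$, and $\hat w=w+2w^-+O(\delta)$ for even $p$. The
set where $\chi_1\ne1$ has measure $O(\delta)$. Consequently
\begin{equation}\label{wh}
\|\hat w-w\|_r\le C\tau^3,\qquad\|\hat w\|_{C^k}\lesssim1 .
\end{equation}

{\it Step 2. The control.}
Put $n=\lceil\delta/(hW(\epsilon))\rceil$ and $\sigma=\tau^2/(nJ)$. Then
\begin{equation}\label{num}
\Big|nh-\frac\delta{W(\epsilon)}\Big|\le h,\qquad
nh\le\frac{2\delta}{W(\epsilon)},\qquad nJ\le\frac1\sigma\lesssim\frac1h .
\end{equation}
Divide $[\tau,\tau_1]$ into slots $[t_k,t_k+\sigma]$, where $t_k=\tau+(k-1)\sigma$
and $1\le k\le nJ$. In slot $k$ we use the envelope $\rho_j$ with $j\equiv k$ modulo
$J$. Let $t_k'=t_k+N^{-12}$. Let $\theta_k$ be a function of $B(t_k')-B(t_k)$ that is
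uniformly distributed on $\{0,2\pi/3,4\pi/3\}$. Set $\zeta=0$ on $[0,\tau]$, and
\[
\zeta(t)=\begin{cases}
\EE[\eta_{\rho_j,\theta_k}(0)\mid\mathcal F_t],&t_k\le t\le t_k',\\
\eta_{\rho_j,\theta_k}(t-t_k'),&t_k'\le t\le t_k+\sigma .
\end{cases}
\]
We have $\zeta(t_k)=0$, because $\EE e^{i\theta_k}=\EE e^{2i\theta_k}=0$. Since
$aN^{-4}/\sigma\lesssim a^{1-p}$, the process $\zeta$ vanishes on the second half of
each slot. It is therefore continuous and adapted. In slot $k$ it is supported in
$\supp\rho_j$, and
\begin{equation}\label{ze}
\|\zeta(t)\|_{C^i}\le2C_*\epsilon aN^ie^{-N^4(t-t_k)/2}\qquad(0\le i\le4).
\end{equation}
Represent the three martingales $\PP(\theta_k=\theta\mid\mathcal F_t)$ as It\^o
integrals. This gives $\dd\zeta=\dot\zeta\,\dd t+V\dd B$, where $\dot\zeta=0$ on the
intervals $[t_k,t_k']$ and $V=0$ outside them. This $V$ is our control. By It\^o's
isometry,
\begin{equation}\label{cV}
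\EE\Big[\int_0^{\tau_1}\|V\|_2^2\dd t\,\Big|\,\mathcal F_0\Big]\le CnJa^2 .
\end{equation}

Let $H=P(\zeta)-\dot\zeta-\Delta^2\zeta$. We claim that
\begin{equation}\label{force}
v_1:=S*(H-\varpi L\hat w)\quad\text{satisfies}\quad
\|v_1\|_{L^\infty L^\infty}+\|v_1\|_{L^1C^2}=o(1).
\end{equation}
Let $H_0=a^pL[\mathcal W(\rho_j,N^4(t-t_k'))]$ on $[t_k',t_k+\sigma]$, and $H_0=0$
at all other times. On $[t_k,t_k']$ we have $\|H\|_\infty\le CN^6$. So \eqref{w2}
and \eqref{num} give
\[
\|H-H_0\|_{L^1L^\infty}\lesssim nJ(hN^{-\mu}+N^{-6})\lesssim N^{-\mu}.
\]
Over one slot, $\int\|H_0\|_{C^4}\dd t\lesssim h$, and $\int H_0\dd t$ equals
$hL[W(\rho_j)]$ up to an error $\lesssim he^{-a}$ in $C^4$. Over a cycle of $J$
slots these main terms add up to $\delta^{-1}hW(\epsilon)L\hat w$, while
$\varpi L\hat w$ integrates to $n^{-1}L\hat w$. There are at most $n$ complete
cycles, and an incomplete one contributes $\lesssim h$. Hence, by \eqref{num},
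\[
\Theta(t):=\int_0^t(H_0-\varpi L\hat w)\dd t'\quad\text{satisfies}\quad
\sup_t\|\Theta(t)\|_{C^4}\lesssim h+e^{-a}\lesssim N^{-\mu}.
\]
Since $\Theta(t)\in C_c^\infty(G)$, we have $S*\Theta_t=\Theta-S*\Delta^2\Theta$.
Now \eqref{force} follows from \eqref{duh}.

{\it Step 3. Decomposition of the solution.}
The process $y=\zeta+\xi$ solves \eqref{eqV} if $\xi$ solves the pathwise equation
\begin{equation}\label{xi}
\xi_t+\Delta^2\xi=P(\zeta+\xi)-P(\zeta)+f(\zeta+\xi)+H+\varpi u_0,\qquad\xi(0)=m .
\end{equation}
By Lemma A.1, this equation has an adapted local solution. It extends to
$[0,\tau_1]$ once we have a deterministic a priori bound on $\|\xi\|_\infty$.
Introduce
\[
v_0(t)=S(t)m-\big(S*(\varpi\tilde m)\big)(t),\qquad z=S*\big(\varpi L(\hat w-w)\big).
\]
By \eqref{sg}, $\|S(t)m_1-m_1\|_\infty\le Ct/\tau\le C\tau$ for $t\le\tau^2$.
Together with \eqref{duh} and \eqref{mt}, this gives
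\begin{equation}\label{v0}
\|v_0\|_{L^\infty L^\infty}\le C,\qquad
\|v_0\|_{L^1C^2}+\|v_0(\tau_1)\|_\infty=o(1).
\end{equation}
Also by \eqref{sg},
\[
\|z(t)\|_{W^{2,r}}\le C\tau^{-2}\int_0^1
\min\big\{s^{-1}\|\hat w-w\|_r,\ s^{-1/2}\|L(\hat w-w)\|_r\big\}\dd s .
\]
Split the integral at a large fixed power of $\tau$ and use \eqref{wh}. The
right-hand side is then at most $C\tau\log(1/\tau)$. Since $r>d$, we obtain
\begin{equation}\label{z}
\|z\|_{L^\infty W^{2,r}}+\|z\|_{L^\infty C^1}=o(1),\qquad
\|z\|_{L^\infty C^2}\lesssim1,
\end{equation}
the last bound coming from \eqref{duh}. By \eqref{hyp}, the function $v=\xi-z$
satisfies
\begin{equation}\label{v}
v=v_0+v_1+S*f(\zeta)+S*F+S*I,
\end{equation}
where
\[
F=P(\xi)+f(\zeta+\xi)-f(\zeta),\qquad I=P(\zeta+\xi)-P(\zeta)-P(\xi).
\]

{\it Step 4. The a priori bound.}
Let $R_1$ be a constant to be chosen. Suppose that the solution exists on
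$[0,t_*]\subset[0,\tau_1]$ and that $\|v\|_\infty\le R_1$ there. Then
$\|\xi\|_\infty\le R_1+1$. The quantity $X=\int_0^{t_*}\|v\|_{C^2}\dd t$ is finite
by Lemma A.1. All norms in this step refer to $[0,t_*]$.

{\it Estimate for $F$.} We use $(A_2)$, \eqref{z} and the inequality
$\|\nabla v\|_\infty^2\le C\|v\|_\infty\|v\|_{C^2}$. They give, pointwise,
\[
|F|\le C(R_1)\|v\|_{C^2}+C(R_1)\big(|z|+|\nabla z|+|\nabla^2z|\big).
\]
Split $F$ into two parts bounded by these two terms, and apply the corresponding
estimate in \eqref{duh} to each. We get
\begin{equation}\label{F}
\|S*F\|_{L^\infty L^\infty}\le C(R_1)X+o(1),\qquad\|S*F\|_{L^1C^2}\le o(1)(1+X).
\end{equation}

{\it Estimate for $f(\zeta)$.} By $(A_2)$ and \eqref{ze},
\begin{equation}\label{fs}
\int_{t_k}^{t_k+\sigma}\|f(\zeta)\|_\infty\dd t\le C\kappa aN^{-2}
=C\kappa h\,N^2a^{1-p},
\end{equation}
with $C$ depending only on $d$ and $P$. In case (c), $f$ does not depend on the
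Hessian, so the factor $N^2a^{1-p}$ improves to $Na^{1-p}$. Thus
$\|f(\zeta)\|_{L^1L^\infty}\lesssim N^{-\mu}$ in cases (b) and (c). In case (a) we
have $N^2a^{1-p}=1$. By \eqref{lev}, at most $\|w\|_\infty/\delta$ envelopes are
nonzero, and each is used $n$ times. So \eqref{num} gives
$\|f(\zeta)\|_{L^1L^\infty}\le C\|w\|_\infty\le C$. In all cases,
\begin{equation}\label{f}
\|S*f(\zeta)\|_{L^\infty L^\infty}\le C,\qquad\|S*f(\zeta)\|_{L^1C^2}=o(1).
\end{equation}

{\it Estimate for $I$.} We have $I=\sum_{|\alpha|\le2}\partial^\alpha I_\alpha$.
Here $I_\alpha$ is a linear combination of products $\zeta^i\xi^{i'}$ with
$i,i'\ge1$ and $i+i'\le\deg P_{|\alpha|}$. For such a product, \eqref{ze} yields
\[
\int_0^t(t-t')^{-|\alpha|/4}\|\zeta(t')\|_\infty^i\dd t'\le
C(\epsilon a)^iN^{|\alpha|-4}+Ca^iN^{-4}\sum_{l=1}^{nJ}(l\sigma)^{-1/2}.
\]
The first term comes from the slot in progress at time $t$, and it is absent for
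$t=\tau_1$. The sum comes from the completed slots; here we use that $\zeta$
vanishes on their second halves. The second term is at most
$Ca^iN^{-4}\sigma^{-1}\lesssim a^{i-p}\le a^{-1}$. By \eqref{gam}, the first term is
$O(N^{-\mu})$, except in case (a) with $|\alpha|=2$, $i=p-1$ and $i'=1$. In that
case it equals $C\epsilon^{p-1}$. So \eqref{sg} gives
\begin{equation}\label{I1}
\begin{gathered}
\|S*I\|_{L^\infty L^\infty}\le C_1\epsilon^{p-1}(R_1+1)+o(1),\\
\|(S*I)(\tau_1)\|_\infty=o(1)\quad\text{if }t_*=\tau_1,
\end{gathered}
\end{equation}
where $C_1$ depends only on $G$ and $P$. We require $C_1\epsilon^{p-1}\le1/4$.

Next, \eqref{num} and \eqref{ze} give $\|I_\alpha\|_{L^1L^\infty}\lesssim a^{-1}$.
By \eqref{z} and the interpolation inequality used for $F$, we have
$\|\xi^{i'}\|_{C^2}\lesssim1+\|v\|_{C^2}$. Hence
$\|I\|_{L^1L^\infty}\lesssim N^6(1+X)$. We use this last bound for time lags below
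$N^{-16}$, and the bound on $I_\alpha$ for larger lags:
\begin{equation}\label{I2}
\begin{split}
\|S*I\|_{L^1C^2}&\le C\|I\|_{L^1L^\infty}\int_0^{N^{-16}}\frac{\dd s}{\sqrt s}
+C\sum_\alpha\|I_\alpha\|_{L^1L^\infty}\int_{N^{-16}}^1\frac{\dd s}s\\
&\lesssim N^{-2}(1+X)+a^{-1}\log N .
\end{split}
\end{equation}

Insert \eqref{force}, \eqref{v0}, \eqref{F}, \eqref{f} and \eqref{I2} into
\eqref{v}. We find $X\le o(1)(1+X)$, and so $X=o(1)$. With \eqref{I1}, it follows
that
\[
\|v\|_{L^\infty L^\infty}\le C_2+\tfrac14(R_1+1)+o(1),
\]
where $C_2$ does not depend on $R_1$. Choose $R_1$ so large that the right-hand
side is below $R_1/2$ for small $\tau$, and that $R_1>C_0R$, with $C_0$ as in
Lemma A.1. By that lemma $\|v(t)\|_\infty\le C_0R$ near $t=0$, and
$\|v(t)\|_\infty$ is continuous for $t>0$. Therefore it never reaches $R_1$. The
solution exists on $[0,\tau_1]$, and all the estimates hold with $t_*=\tau_1$.

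{\it Step 5. The cost and the final state.}
The right-hand side of \eqref{xi} is $\lesssim N^6$ in $L^1L^\infty$. By the energy
estimate, $\|\xi\|_{L^2H^2}\lesssim N^6$. Together with \eqref{hyp}, \eqref{ze},
\eqref{cV} and $N=\tau^{-n_*}$, this bounds the cost by a fixed power of $1/\tau$.

Since $\zeta(\tau_1)=0$, the preceding estimates give
\[
y(\tau_1)=(S*f(\zeta))(\tau_1)+o(1)\quad\text{in }L^\infty(G).
\]
In cases (b) and (c) the first term is $o(1)$ too. In case (a), fix $x\in G$. By
\eqref{ker}, for $t\le\tau^2$ the integral of $|\mathcal G(t,x,\cdot)|$ over $G$ is
bounded by a constant depending only on $G$. Its integral over
$\{|x-x'|>\tau^{1/8}\}$ is $o(1)$. By \eqref{lev} and $\|w\|_{C^1}\le C$, at most
$(|w(x)|+C\tau^{1/8})/\delta$ of the sets $\supp\rho_j$ meet
$\{|x-x'|\le\tau^{1/8}\}$. Hence \eqref{fs} gives
\[
|(S*f(\zeta))(\tau_1,x)|\le C_3\kappa\,nh\,\frac{|w(x)|+C\tau^{1/8}}\delta
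+o(1)\|f(\zeta)\|_{L^1L^\infty},
\]
where $C_3$ depends only on $G$ and $P$. By \eqref{num}, the lemma holds with
$K=1+2C_3\kappa/W(\epsilon)$.
\end{proof}

It remains to choose $w$.

\begin{proof}[\bf Proof of Theorem \ref{key}:]
{\it Step 1. A right inverse of $L$.}
We construct a linear map
$\mathcal E:C_c^\infty(\mathcal O)\to C^\infty(\overline G)$ such that
\begin{equation}\label{E}
L\mathcal E\phi=\phi\text{ in }G,\qquad
\|\mathcal E\phi\|_{C^k}\le C_k\|\phi\|_{C^k(\overline{\mathcal O})}\quad(k\ge0).
\end{equation}
If $c_2=0$ and $c_1=0$, take $\mathcal E\phi=\phi/c_0$. If $c_2=0$ and $c_1\ne0$,
take $\mathcal E\phi(x)=\int_0^\infty e^{-c_0s}\phi(x-sc_1)\dd s$.

Let $c_2\ne0$, and let $L^*$ be the formal adjoint of $L$. The operator
$e^{\lambda x_1}L^*e^{-\lambda x_1}$ has constant coefficients, and its
antisymmetric part is $-(2\lambda c_2\partial_{x_1}+c_1\cdot\nabla)$. By
Plancherel's theorem and Poincar\'e's inequality, for large $\lambda$,
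\[
\lambda\|e^{\lambda x_1}\psi\|_{L^2(\mathcal O)}\le
C\|e^{\lambda x_1}L^*\psi\|_{L^2(\mathcal O)},\qquad\psi\in C_c^\infty(\mathcal O),
\]
with $C$ independent of $\lambda$. By duality, $Lw=\phi$ is solvable in
$L^2(\mathcal O)$. Let $\mathcal E\phi$ be the solution which minimizes
$\|e^{-\lambda x_1}w\|_{L^2(\mathcal O)}$. It depends linearly on $\phi$. Since $K$
does not depend on $\lambda$, we can fix $\lambda$ so large that
\begin{equation}\label{E1}
K\|e^{-\lambda x_1}\mathcal E\phi\|_{L^2(\mathcal O)}\le
\tfrac18\|e^{-\lambda x_1}\phi\|_{L^2(\mathcal O)} .
\end{equation}
Interior elliptic regularity gives \eqref{E} and
$\|\mathcal E\phi\|_{C^1}\le C\|\phi\|_{L^r(\mathcal O)}$. Interpolating $L^r$
between $L^2$ and $L^\infty$, we find $C_4>0$ such that
\begin{equation}\label{E2}
K\|\mathcal E\phi\|_\infty\le\frac1{4C_G}\sup|\phi|
+C_4\|e^{-\lambda x_1}\phi\|_{L^2(\mathcal O)} .
\end{equation}

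{\it Step 2. Odd $p$.}
Apply Lemma \ref{avg} with $w=-\mathcal E\tilde m$ and $u_0=0$. In case (b) we
obtain $\|y(\tau_1)\|_\infty\le1$ for small $\tau$.

In case (a), use the norm
$\|\phi\|_*=\|\phi\|_\infty+8C_4\|e^{-\lambda x_1}\phi\|_2$. It satisfies
$\|\phi\|_\infty\le\|\phi\|_*\le C_5\|\phi\|_\infty$, with $C_5$ independent of $R$.
By \eqref{ker},
\[
\|e^{-\lambda x_1}S(\tau)m-S(\tau)(e^{-\lambda x_1}m)\|_\infty\le C\tau^{1/4}.
\]
As $S(\tau)$ is a contraction on $L^2(G)$, \eqref{mt} gives
$\|e^{-\lambda x_1}\tilde m\|_{L^2(\mathcal O)}\le\|e^{-\lambda x_1}m\|_2+o(1)$.
Lemma \ref{avg}, \eqref{mt}, \eqref{E1} and \eqref{E2} now yield
\[
\|y(\tau_1)\|_*\le K\|w\|_*+o(1)\le\tfrac14\|m\|_*+o(1).
\]
Use this estimate with $C_5R$ in place of $R$, and repeat the construction $k_1$
times, where $4^{-k_1}C_5R\le1/2$. For small $\tau$ the successive states stay in
$\{\|\cdot\|_*\le C_5R\}$, and $\|y(k_1\tau_1)\|_\infty\le1$.

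{\it Step 3. Even $p$.}
Let $w_1=-\mathcal E\tilde m$, so that $\|w_1\|_\infty\le C$. If $c_2=0$, then
$c_1\ne0$ by \eqref{S}. The function $w_0=\exp(-c_0\,c_1\cdot x/|c_1|^2)$ solves
$Lw_0=0$. We take $u_0=0$ and $w=w_1+Cw_0$, with $C$ so large that $w\ge0$.

If $c_2\ne0$, put $b=c_1/(2c_2)$. Then
\begin{equation}\label{conj}
L(e^{-b\cdot x}\phi)=c_2e^{-b\cdot x}(\Delta+\nu)\phi,\qquad
L^*(e^{b\cdot x}\phi)=c_2e^{b\cdot x}(\Delta+\nu)\phi .
\end{equation}
The set $D$ has finitely many components $D'$. They are smooth and have disjoint
closures, and $\nu\le\lambda_1(D')$ for each of them. If $\nu=\lambda_1(D')$, take
the positive first eigenfunction on $D'$. If $\nu<\lambda_1(D')$, take the solution
of $(\Delta+\nu)\phi=0$ in $D'$ with boundary value $1$, which is positive by the
maximum principle. Multiply by $e^{-b\cdot x}$ and extend smoothly to
$\overline G$. By Hopf's lemma, the resulting function $w_0$ satisfies
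\[
Lw_0=0\quad\text{and}\quad w_0\ge c\,\dist(\cdot,\partial D)\quad\text{in }D,
\qquad c>0 .
\]
Let $\chi_2$ be a cut-off with values in $[0,1]$ and $\|\chi_2\|_{C^k}\lesssim1$,
equal to $1$ on $\overline D$ and to $0$ where $\dist(x,D)\ge\tau^{3r(r+1)}$. Set
\[
w=\chi_2(w_1+\tau^{-3r}w_0),\qquad u_0=-\tilde m-Lw .
\]
Then \eqref{hyp} holds. In $D$, the function $w^-$ is bounded by $C$ and is
supported within distance $C\tau^{3r}$ of $\partial D$. In $G_0$, the function $w$
is bounded by $C\tau^{-3r}$ and is supported in a set of measure
$O(\tau^{3r(r+1)})$. Hence $\|w^-\|_r\le C\tau^3$. Whether or not $c_2$ vanishes,
Lemma \ref{avg} gives $\|y(\tau_1)\|_\infty\le1$ for small $\tau$.

In every case the unit ball is reached at a fixed multiple of $\tau+\tau^2$, at a
cost bounded by a fixed power of $1/\tau$. Renaming this total time $\tau$ proves
the theorem.
\end{proof}

\section{The proof of Theorem \ref{odd} and Theorem \ref{even}}

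\begin{proof}[\bf Proof of Theorem \ref{odd} and Theorem \ref{even}(i):]
By Remark \ref{red} it is enough to consider \eqref{eqV}. If $y_0\in L^2(G)$ and
$p<1+4/d$, we first take $u=V=0$ for a short time and apply Lemma A.2. Thus we may
start at a deterministic time $T_0<T$, from a state whose $L^\infty$ norm has a
deterministic bound $R_0$.

{\it Step 1. A fair bet.}
Let $\|y(t_0)\|_\infty\le1$ and let $\tau$ be small. On $[t_0,t_0+\tau]$ set
\[
M(t)=2\,\PP\big(B(t_0+\tau)>B(t_0)\mid\mathcal F_t\big).
\]
Then $M(t_0)=1$, and $0<M(t)<2$ for $t<t_0+\tau$. The terminal value is $0$ or $2$
with equal probabilities, independently of $\mathcal F_{t_0}$. Write
$\dd M=\varsigma\,\dd B$, so that
$\EE[\int\varsigma^2\dd t\mid\mathcal F_{t_0}]=1$. By Lemma A.1, the equation
\[
\xi_t+\Delta^2\xi=M^{-1}\big[P(M\xi)+f(M\xi)\big],\qquad\xi(t_0)=y(t_0),
\]
has an adapted solution with $\|\xi\|_\infty\le C_0$ and $\|\xi\|_{L^2H^2}\le C$. By
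the product rule, $y=M\xi$ solves \eqref{eqV} with $u=0$ and $V=\varsigma\xi$. Its
cost is at most $C$. At time $t_0+\tau$ we always have $\|y\|_\infty\le2C_0$, and
$y=0$ on the event $\{M(t_0+\tau)=0\}$.

{\it Step 2. Iteration.}
Take $R=\max\{R_0,2C_0\}$ in Theorem \ref{key}. Put $\Delta_n=\tau_*n^{-2}$, where
$\tau_*$ is small enough for Theorem \ref{key} and Step 1, and
$2\sum_n\Delta_n<T-T_0$. We proceed in rounds of length $2\Delta_n$. In the first
half of round $n$, Theorem \ref{key} takes the state from the ball of radius $R$ in
$L^\infty(G)$ to the unit ball. In the second half we use Step 1. Once a bet ends
with $M=0$, we keep $y=0$ and $u=V=0$ up to time $T$. This solves \eqref{eqV},
because $P(0)=f(0)=0$.

Let $\Omega_n$ be the event that round $n$ is played. It is known at the start of
that round, and $\PP(\Omega_n)=2^{1-n}$. So almost every path vanishes after
finitely many rounds. In particular $y$ is continuous in $L^2(G)$, and $y(T)=0$
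a.s. The expected sum of the costs is at most
\[
\sum_{n\ge1}2^{1-n}\big(\Delta_n^{-\ell}+C\big)<\infty .
\]
Hence $u,V\in L^2_{\mathbb F}(0,T;L^2(G))$ and
$y\in\mathcal H_T\cap L^{2p}(\Omega\times Q)$, and $y$ solves \eqref{eqV} on
$[0,T]$. If $p$ is odd, then $u=0$ throughout.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{even}(ii):]
{\it Step 1. A test function.}
We find a sign $\iota\in\{-1,1\}$, a constant $c>0$ and a nonzero
$\phi\in C_c^\infty(D)$ such that
\begin{equation}\label{test}
\phi\ge0,\qquad\iota L^*\phi\ge c\phi,\qquad
|\partial^\alpha\phi|\le C\phi^{1-1/p}\quad(|\alpha|\le4).
\end{equation}
Let $\psi$ be the $4p$-th power of a nonzero, nonnegative test function. Then
$|\partial^\alpha\psi|\le C\psi^{1-1/p}$ for $|\alpha|\le4$. If $c_2=0$, the failure
of \eqref{S} means that $L=c_0\ne0$. We then take $\iota=\sgn c_0$ and $\phi=\psi$,
supported in $D$.

If $c_2\ne0$, then $\nu>\lambda_1(D)$. Choose a smooth domain $D'\Subset D$ with
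$\lambda_1(D')<\nu$. Let $\varphi$ be its positive first Dirichlet eigenfunction,
extended by zero. Its outward normal derivative is nonpositive, so
\[
(\Delta+\nu)\varphi\ge(\nu-\lambda_1(D'))\varphi
\]
as distributions on $\RR^d$. Take $\psi$ supported in a small ball around $0$, and
put
\[
\iota=\sgn c_2,\qquad\phi(x)=e^{b\cdot x}\int\psi(x-x')\varphi(x')\dd x' .
\]
The second property in \eqref{test} follows from \eqref{conj}. The third follows
from the bound on $\partial^\alpha\psi$ and H\"older's inequality for the finite
measure $\varphi\,\dd x'$.

{\it Step 2. A differential inequality.}
Let $y$ be a solution of \eqref{eq} for arbitrary controls, and put
$Y(t)=\iota\,\EE\int_G\phi\,y(t)\dd x$. The control $u$ does not contribute to $Y'$,
since $\phi=0$ on $G_0$. The stochastic integral has zero expectation. The terms of
degree $p$ contribute $\iota\,\EE\int_Gy^pL^*\phi\,\dd x$. By \eqref{test} and
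$|f(y)|\le\kappa|y|$, the sum of all other integrands is bounded in absolute value
by
\[
C\phi^{1-1/p}(1+|y|^{p-1})\le\tfrac c2\,\phi|y|^p+C .
\]
Since $p$ is even, Jensen's inequality gives
\[
Y'\ge\frac c2\,\EE\int_G\phi|y|^p\dd x-C'\ge c'|Y|^p-C',
\]
with $c',C'>0$ independent of $T$, $y_0$ and the controls. Take for $y_0$ a multiple
of $\phi$ such that $Y(0)>0$ and $c'Y(0)^p>C'$. Then $Y(t)\ge Y(0)$ on $[0,T]$, so
$y(T)$ cannot vanish almost surely.
\end{proof}

\section*{Appendix A}

We write $\mathcal N(y)=P(y)+f(y)$ and measure time from the initial instant. All
equations carry the clamped boundary conditions.

\medskip\noindent{\bf Lemma A.1.} {\it Let $R\ge1$, and let the initial state satisfy
$\|m\|_\infty\le R$ a.s. Let $M$, $\zeta$ and $H$ be progressively measurable, with
$M(t)\in(0,2]$ and $\|\zeta(t)\|_{C^2}+\|H(t)\|_\infty\le\Lambda$ for a.e.\ $t$. Then
each of the equations
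\[
\xi_t+\Delta^2\xi=M^{-1}\mathcal N(M\xi),\qquad
\xi_t+\Delta^2\xi=\mathcal N(\xi+\zeta)+H,
\]
with $\xi(0)=m$, has an adapted solution on a deterministic interval $[0,t_*]$, where
$t_*=t_*(R,\Lambda)>0$. It lies in
$\mathcal V=C([0,t_*];L^2)\cap L^2(0,t_*;H^2_0)$, with norm at most $CR$, and it is
the only bounded solution in $\mathcal V$. It is continuous in $L^\infty(G)$ for
$t>0$, and
\[
\|\xi\|_{\mathcal Y}:=\sup_{0<t\le t_*}\big(\|\xi(t)\|_\infty
+t^{1/2}\|\xi(t)\|_{C^2}\big)\le C_0R,
\]
where $C_0\ge1$ depends only on $G$. For the first equation one can take
$t_*=cR^{-2(p-1)}$.}

\begin{proof}
By \eqref{sg}, we can choose $C_0$ so that $\|S(\cdot)m\|_{\mathcal Y}\le C_0R/2$.
Interpolation gives $\|\nabla\xi(t)\|_\infty\le Ct^{-1/4}\|\xi\|_{\mathcal Y}$. Hence
\[
\|\mathcal N(\xi)(t)-\mathcal N(\xi')(t)\|_\infty\le
Ct^{-1/2}(1+\|\xi\|_{\mathcal Y}+\|\xi'\|_{\mathcal Y})^{p-1}
\|\xi-\xi'\|_{\mathcal Y}.
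\]
The same bound holds for $M^{-1}\mathcal N(M\,\cdot)$, with a constant independent of
$M$. Also, \eqref{sg} gives
$\|S*F\|_{\mathcal Y}\le Ct_*^{1/2}\sup_tt^{1/2}\|F(t)\|_\infty$. So for the stated
$t_*$, the Duhamel map is a contraction on the ball of radius $C_0R$. The Picard
iterates are adapted, and hence so is their limit. The right-hand side of the
equation is bounded by $CR$ in $L^1L^\infty$, and the energy estimate gives the bound
in $\mathcal V$. Continuity for $t>0$ follows from \eqref{sg}, and uniqueness follows
as in Remark \ref{red}.
\end{proof}

\medskip\noindent{\bf Lemma A.2.} {\it Let $2\le p<1+4/d$ and $y_0\in L^2(G)$. For all
small deterministic $t_*>0$, equation \eqref{eqV} with $u=V=0$ has an adapted
solution on $[0,t_*]$. Its norms in $\mathcal V$ and $L^{2p}((0,t_*)\times G)$, and the
norm $\|y(t_*)\|_\infty$, have deterministic bounds.}

\begin{proof}
The Gagliardo-Nirenberg inequality gives
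$\mathcal V\subset L^{2+8/d}((0,t_*)\times G)$, uniformly for $t_*\le1$. Since
$2p<2+8/d$, there is $\mu'>0$ such that
\[
\|P(y)-P(y')\|_{L^2H^{-2}}+\|f(y)-f(y')\|_{L^1L^2}\le
Ct_*^{\mu'}(1+\|y\|_{\mathcal V}+\|y'\|_{\mathcal V})^{p-1}\|y-y'\|_{\mathcal V}.
\]
Picard iteration gives an adapted solution, unique in $\mathcal V$, with a
deterministic bound.

The assumption on $p$ forces $d\le3$. Thus
$\|y\|_\infty\le C\|y\|_2^{1-d/4}\|y\|_{H^2}^{d/4}$, and so
$\int_0^{t_*}\|y\|_\infty^{8/d}\dd t\le C$. For small $\sigma>0$, each path therefore
has a time in $(t_*-\sigma,t_*)$ at which $\|y\|_\infty\le C\sigma^{-d/8}$. Apply
Lemma A.1 to this path from that time on, with $M=1$. The existence time is at least
$c\sigma^{d(p-1)/4}$. Since $d(p-1)/4<1$, this exceeds $\sigma$ for a small
deterministic $\sigma$. By uniqueness in $\mathcal V$, we conclude that
$\|y(t_*)\|_\infty\le C\sigma^{-d/8}$.
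\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AS} A. Agrachev and A. Sarychev, Navier-Stokes equations: controllability by
means of low modes forcing, J. Math. Fluid Mech. 7 (2005), 108--152.
\bibitem{CH} J. W. Cahn and J. E. Hilliard, Free energy of a nonuniform system I,
J. Chem. Phys. 28 (1958), 258--267.
\bibitem{CZ} Y. Chen and T. Zhang, Non-blowup of stochastic heat equations by noise,
arXiv:2609.13963.
\bibitem{Cook} H. E. Cook, Brownian motion in spinodal decomposition, Acta Metall. 18
(1970), 297--306.
\bibitem{DS} C. De Lellis and L. Sz\'ekelyhidi, The Euler equations as a differential
inclusion, Ann. of Math. 170 (2009), 1417--1436.
\bibitem{Du} R. M. Dudley, Wiener functionals as It\^o integrals, Ann. Probab. 5
(1977), 140--141.
\bibitem{EI} S. D. Eidel'man and S. D. Ivasishen, Investigation of the Green matrix
for a homogeneous parabolic boundary value problem, Trans. Moscow Math. Soc. 23
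(1970), 179--242.
\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability
for weakly blowing up semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non
Lin\'eaire 17 (2000), 583--616.
\bibitem{GCL} P. Gao, M. Chen and Y. Li, Observability estimates and null
controllability for forward and backward linear stochastic Kuramoto-Sivashinsky
equations, SIAM J. Control Optim. 53 (2015), 475--500.
\bibitem{HLP1} V. Hern\'andez-Santamar\'ia, K. Le Balc'h and L. Peralta, Statistical
null-controllability of stochastic nonlinear parabolic equations, arXiv:2009.11914.
\bibitem{HLP2} V. Hern\'andez-Santamar\'ia, K. Le Balc'h and L. Peralta, Global
null-controllability for stochastic semilinear parabolic equations, arXiv:2010.08854.
\bibitem{HMT} V. Hern\'andez-Santamar\'ia, S. Majumdar and L. de Teresa, Global
controllability of the Cahn-Hilliard equation, arXiv:2512.12562.
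\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Controllability of the
stochastic heat equation with spatially dependent or nonlinear noise,
arXiv:2612.04791.
\bibitem{Ho} L. H\"ormander, On the theory of general partial differential operators,
Acta Math. 94 (1955), 161--248.
\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null
controllability of stochastic heat equations, arXiv:2611.34337.
\bibitem{Ka} S. Kaplan, On the growth of solutions of quasi-linear parabolic
equations, Comm. Pure Appl. Math. 16 (1963), 305--330.
\bibitem{LW1} Q. L\"u and Y. Wang, Null controllability for fourth order stochastic
parabolic equations, arXiv:2111.04406.
\bibitem{LW2} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic
equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.
\bibitem{LW3} Q. L\"u and Y. Wang, Controllability of stochastic evolution equations
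via samplewise deterministic controllability of random-coefficient evolution
equations, arXiv:2611.35354.
\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward
stochastic parabolic equations, SIAM J. Control Optim. 48 (2009), 2191--2216.
\bibitem{ZXL} L. Zhang, F. Xu and B. Liu, New global Carleman estimates and null
controllability for forward/backward semi-linear parabolic SPDEs, arXiv:2401.13455.
\bibitem{ZGY} S. Zhang, H. Gao and G. Yuan, New global Carleman estimates and null
controllability for a stochastic Cahn-Hilliard type equation, arXiv:2408.03517.
\end{thebibliography}
\end{document}
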